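\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\large Second-order soft histograms of optimal rank for every compactly supported measure, with application to density estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A soft histogram replaces the bins of a histogram by a non-negative partition of unity. It is always a probability density, and its kernel is symmetric and of finite rank. We prove that every probability measure on $[0,1]^d$ has such a kernel with at most $N$ cells which approximates functions with Lipschitz gradient with $L^p$ error $O(N^{-2/d})$, for all $p<\infty$. The constant does not depend on the measure, which may be singular or have an arbitrarily rough support. The exponent is best possible, and the statement fails for $p=\infty$. Consequently, soft histograms attain mean integrated squared error $O(n^{-4/(d+4)})$ on every known Borel support, for densities that extend to functions with Lipschitz gradient and, on unbounded supports, satisfy a summability condition. Under $L^p$ loss and smoothness $1\le s\le2$, they attain the minimax rate of the least favourable measure on the cube, up to a logarithm at $p=2+d/s$.
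\end{abstract}

\noindent keywords: Boundary bias, Associated kernels, Bernstein--Durrmeyer operators, Conjugate priors, Entropic optimal transport, Minimax rates.

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations in $\R^d$ with an unknown density $f$ relative to a known measure, usually Lebesgue measure on a support $S$. When $S=\R^d$, the classical kernel estimator is an average of probability densities, one for each observation, and its mean integrated squared error (MISE) has the second-order rate $n^{-4/(d+4)}$. When $S$ has a boundary, the usual remedies give up one of these properties.

Associated kernels (see, for example, Chen, 1999, 2000; Kokonendji and Som\'e, 2018) are non-negative and retain the rate, and their minimax properties are studied by Bertin and Klutchnikoff (2011) and Ouimet (2026). However, the estimates generally do not integrate to one, and each support needs its own parametric family. For $\R\times[0,\infty)$, Bandyopadhyay and Modak (2018) use the normal-gamma family, which is the conjugate prior of the normal model. Local polynomial estimators handle complicated domains (Bertin, Klutchnikoff and Ouimet, 2025; Bertin and Klutchnikoff, 2026), but their kernels are signed, so the estimates become densities only after a nonlinear correction (Glad, Hjort and Ushakov, 2003). Reflected diffusions (Botev, Grotowski and Kroese, 2010) give true densities, with first-order boundary bias unless $f$ satisfies the boundary condition.

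On an interval both properties can be kept by using Bernstein--Durrmeyer operators (Ciesielski, 1988). Berdysheva and Jetter (2010) define these operators for an arbitrary measure on a simplex. In that generality the available error bound is of first order, namely $m^{-1/2}$ for degree $m$, while the rank is of order $m^d$ (Berdysheva and Li, 2014).

We show that, once the partition of unity is adapted to the measure, an operator of Durrmeyer's form and of rank $N$ has error $O(N^{-2/d})$ for \emph{every} probability measure on a cube. This is the order attained by signed, piecewise affine projection for Lebesgue measure. In particular, on any bounded support of positive volume, one can require non-negativity, unit mass, symmetry and optimal rank together without losing the MISE rate. The construction starts from conjugacy, with an exponential family built from the measure itself.

Section \ref{s2} defines the estimator and gives its bias, variance and MISE. Section \ref{s3} contains the construction. Section \ref{s4} compares the estimator with all other estimators, and Section \ref{s5} treats unbounded supports. Section \ref{s6} concludes, and some of the proofs are given in the Appendix.

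\section{Soft histograms}\label{s2}

Let $\mu$ be a Borel probability measure on $Q=[0,1]^d$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$. For $1\le s\le2$, let $\Hs^s(L)$ be the class of continuously differentiable functions on $Q$ with
\[
|f|\le L,\qquad |\nabla f|\le L,\qquad |\nabla f(x)-\nabla f(y)|\le L|x-y|^{s-1}.
\]

Consider Borel functions $\phi_1,\ldots,\phi_N\ge0$, called cells, with $\sum_k\phi_k=1$ $\mu$-almost everywhere and $w_k=\int\phi_k\,d\mu>0$. The \emph{soft histogram} and its kernel are
\begin{equation}\label{est}
\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K(x,y)=\sum_{k=1}^N\frac{\phi_k(x)\phi_k(y)}{w_k}.
\end{equation}
Indicator cells give the histogram, and Bernstein polynomials give Durrmeyer's operator. The kernel is non-negative, symmetric, positive semidefinite and of rank at most $N$. It integrates to one in each variable, so $\hat f$ is a density relative to $\mu$.

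For a probability measure $\alpha$ on $Q$, write $\bar\alpha$ for its mean, $\alpha f=\int f\,d\alpha$, and
\[
e(\alpha,x)=|\bar\alpha-x|+\int|y-x|^2\,\alpha(dy),\qquad x\in Q .
\]
Then
\begin{equation}\label{test}
\sup_{f\in\Hs^2(1)}|\alpha f-f(x)|\le e(\alpha,x)\le C\sup_{f\in\Hs^2(1)}|\alpha f-f(x)|.
\end{equation}
The first inequality is Taylor's formula. The second follows by taking multiples of linear functions and of $|\cdot-x|^2$. Put $e_K(x)=e(K(x,\cdot)\mu,x)$. Our main result is the following.

\begin{theorem}\label{main}
For every Borel probability measure $\mu$ on $[0,1]^d$ and every $N\ge1$, there is a kernel \eqref{est} with at most $N$ cells such that
\[
\|e_K\|_p\le C_{d,p}\,N^{-2/d}\qquad\text{for all }1\le p<\infty .
\]
The constant $C_{d,p}$ depends only on $d$ and $p$.
\end{theorem}

The theorem is proved in Section \ref{s3}. Take this kernel and a $\mu$-density $f\in\Hs^s(L)$. Taylor's formula and Jensen's inequality give
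\begin{equation}\label{bias}
|\mathrm{Bias}\{\hat f(x)\}|\le CL\,e_K(x)^{s/2},
\end{equation}
and hence the integrated squared bias satisfies
\begin{equation}\label{isb}
\int\mathrm{Bias}\{\hat f(x)\}^2\,\mu(dx)\le CL^2N^{-2s/d}.
\end{equation}
Next, every kernel \eqref{est} has $K(x,y)^2\le\sum_k\phi_k(x)\phi_k(y)^2/w_k^2$, again by Jensen's inequality. Therefore
\begin{equation}\label{hs}
\iint K^2\,d\mu\,d\mu\le\sum_k\frac1{w_k}\int\phi_k^2\,d\mu\le N,
\end{equation}
which implies
\begin{equation}\label{iv}
\int\mathrm{Var}\{\hat f(x)\}\,\mu(dx)\le\frac1n\iint K(x,y)^2f(y)\,\mu(dy)\mu(dx)\le\frac{LN}n .
\end{equation}
Adding \eqref{isb} and \eqref{iv}, and taking $N=\lceil n^{d/(d+2s)}\rceil$, we obtain
\begin{equation}\label{mise}
\mathrm{MISE}(\hat f)\le C(L^2+L)\,n^{-2s/(d+2s)}
\end{equation}
for every $n$ and every $\mu$.

The same bound holds if each observation is replaced by a single label $k$, drawn with probability $\phi_k(X_i)$. If $n_k$ are the label counts, then $\sum_kn_k\phi_k/(nw_k)$ has the same mean as $\hat f$, and its integrated variance is at most $n^{-1}\sum_kw_k^{-1}\int\phi_kf\,d\mu\le LN/n$. Thus $N$ counts suffice, as for an ordinary histogram.

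\section{Construction using conjugate kernels}\label{s3}

We first build a reversible Markov chain with small drift and small steps (Lemmas \ref{conj} and \ref{level}). We use it to treat a fixed fraction of the mass with few blocks (Lemmas \ref{tilt} and \ref{stage}). We then repeat this on the remaining mass and join the stages by one matrix inversion (Proposition \ref{general}).

In the four lemmas, $0<\eps\le1$ and $\nu$ is a probability measure with finite support $\X\subset Q$. We fix
\[
\beta=\frac1{32d},\qquad \eta=\frac{\beta}{16d}.
\]
The row $G_x$ of a Markov matrix $G$ is regarded as a probability measure. The matrix is $\nu$-reversible if $\nu(x)G(x,y)$ is symmetric.

\begin{lemma}\label{conj}
There are a $\nu$-reversible Markov matrix $G$ and at most $J_0=C\eps^{-d/2}$ disjoint classes in $\X$, of total mass at least $3/4$, such that
\begin{itemize}
\item[(a)] $|\bar G_x-x|\le\eps$ for every $x$;
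\item[(b)] $\sum_{x,y}\nu(x)G(x,y)|y-x|^2\le2\sqrt d\,\eps$;
\item[(c)] if $x$ and $x'$ are in the same class, then for all $\theta\in\R^d$,
\[
|\theta\cdot(x'-x)|\le\eta\Big\{\sum_yG(x,y)|\theta\cdot(y-x)|+\eps|\theta|\Big\}.
\]
\end{itemize}
\end{lemma}

The matrix will be the two-step Gibbs sampler of an entropic transport plan. Chains of this kind approximate mirror Langevin diffusions when the marginals are smooth (Deb et al., 2023; Capdeville, Kim and Pal, 2026). Identity \eqref{dy} below is the integration by parts used for conjugate priors by Diaconis and Ylvisaker (1979). The classes come from the change of variables of Minty (1962), as in Dudley (1974) and Carlier, Pegon and Tamanini (2023).

\begin{proof}
Let $\gamma$ be the density on $\R^d$ proportional to $\exp(-\sqrt{1+|z|^2})$, so that $|\nabla\log\gamma|\le1$. For $u\in\R^{\X}$, define an exponential family on $\X$ by
\[
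q(y|z)=\nu(y)\,e^{y\cdot z/\eps-u_y-V(z)},\qquad V(z)=\log\sum_y\nu(y)\,e^{y\cdot z/\eps-u_y}.
\]
The smooth function $u\mapsto\int V\gamma\,dz+\sum_y\nu(y)u_y$ does not change when a constant is added to $u$. On $\{\min u=0\}$ its first term is bounded below, and its second tends to infinity with $\max u$. So it has a minimizer, which we fix. The vanishing of the gradient says that $\int q(y|z)\gamma(z)\,dz=\nu(y)$.

Let $\pi_x(z)=q(x|z)\gamma(z)/\nu(x)$ be the posterior density, and let $\E_x$ denote expectation when $Z\sim\pi_x$. Define $G(x,y)=\E_x\,q(y|Z)$. Then $\nu(x)G(x,y)=\int q(x|z)q(y|z)\gamma(z)\,dz$ is symmetric.

The mean of $q(\cdot|z)$ is $m(z)=\eps\nabla V(z)$, and so $\eps\nabla\pi_x=(x-m+\eps\nabla\log\gamma)\pi_x$. For bounded Lipschitz $g$, both $g\pi_x$ and its gradient are integrable. Hence $\int\nabla(g\pi_x)\,dz=0$, that is,
\begin{equation}\label{dy}
\E_x[\{m(Z)-x\}g(Z)]=\eps\,\E_x[\nabla g(Z)+g(Z)\nabla\log\gamma(Z)].
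\end{equation}
Taking $g=1$ gives (a). If $(X,Y)$ has law $\nu(x)G(x,y)$, then $\E|X|^2=\E|Y|^2$. Thus $\E|Y-X|^2=-2\E[X\cdot(\bar G_X-X)]$, which gives (b).

Put $\zeta(x)=\E_xZ$ and $\delta=\eta/4$. Since $\sum_x\nu(x)|\zeta(x)|\le\int|z|\gamma\,dz$, we have $|\zeta|\le C$ on a set of mass at least $3/4$. Divide this set into classes according to the position of $x+\zeta(x)$ in a grid of cubes of diameter $2\delta\sqrt\eps$. There are at most $C\eps^{-d/2}$ classes.

Let $x\ne x'$ be in the same class. The function $\ell=\log(\pi_{x'}/\pi_x)$ is affine, with gradient $(x'-x)/\eps$. Using $4a\cdot b\le|a+b|^2$, we get
\[
\E_x[(e^\ell-1)\ell]=\E_{x'}\ell-\E_x\ell=\frac{(x'-x)\cdot\{\zeta(x')-\zeta(x)\}}\eps\le\delta^2 .
\]
The integrand is non-negative, and it is at least $2\delta^2$ where $|\ell|\ge2\delta$. Hence $\{|\ell|<2\delta\}$ has $\pi_x$-probability at least $1/2$. Now apply \eqref{dy} to $g=\max\{-2\delta,\min(2\delta,\ell)\}$. This gives
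\[
\tfrac12|\theta\cdot(x'-x)|\le2\delta\big\{\E_x|\theta\cdot(m(Z)-x)|+\eps|\theta|\big\},
\]
and (c) follows from Jensen's inequality.
\end{proof}

Part (b) holds only on average, and points next to a gap in the support may have large steps. However, the lemma applies to every subset of $\X$. This lets us level the error by a minimax argument of the kind used in factorization theorems (Maurey, 1974). For a finitely supported probability measure $\alpha$, define the norm
\[
\|\theta\|_\alpha=\int|\theta\cdot(y-\bar\alpha)|\,\alpha(dy)+\eps|\theta|.
\]

\begin{lemma}\label{level}
There are a $\nu$-reversible Markov matrix $G$ and a non-negative matrix $\Pi$ with row sums at most one such that
\begin{itemize}
\item[(a)] $G(x,x)\ge1/2$ and $e(G_x,x)\le C\eps$ for every $x$;
\item[(b)] $\sum_{x,x'}\nu(x)\Pi(x,x')\ge1/4$ and $\Pi(x,x')\le8J_0\,\nu(x')$;
\item[(c)] $\sum_{x'}\Pi(x,x')|\theta\cdot(x'-x)|\le2\eta\|\theta\|_{G_x}$ for all $x$ and $\theta$.
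\end{itemize}
\end{lemma}

\begin{proof}
For each $F\subset\X$ with $\nu(F)\ge1/2$, apply Lemma \ref{conj} to $\nu(\cdot|F)$. Extend the matrix by the identity outside $F$, and call it $G^F$. Discard the classes of conditional mass less than $1/(4J_0)$. Each remaining class $\Gamma$ has $\nu(\Gamma)\ge1/(8J_0)$, and together they have $\nu$-mass at least $1/4$. Let $\Pi^F(x,x')=\nu(x')/\nu(\Gamma)$ if $x$ and $x'$ lie in the same remaining class $\Gamma$, and let it be zero otherwise.

Write $\sigma_F(x)=\sum_yG^F(x,y)|y-x|^2$, which vanishes outside $F$. Given a probability vector $\omega$ on $\X$, the set $F=\{\omega\le2\nu\}$ has $\nu(F)\ge1/2$, and
\[
\sum_x\omega(x)\sigma_F(x)\le2\sum_{x\in F}\nu(x)\sigma_F(x)\le4\sqrt d\,\eps .
\]
By the minimax theorem for finite matrix games, there is a probability distribution on the sets $F$ under which the mean of $\sigma_F(x)$ is at most $4\sqrt d\,\eps$ for every $x$. Let $G'$ and $\Pi$ be the means of $G^F$ and $\Pi^F$, and put $G=(I+G')/2$. Then (a) and (b) hold, and $|\bar G_x-x|\le\eps/2$. Averaging Lemma \ref{conj}(c) bounds the left side of (c) by
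\[
\eta\Big\{2\sum_yG(x,y)|\theta\cdot(y-x)|+\eps|\theta|\Big\}\le2\eta\|\theta\|_{G_x}.\qedhere
\]
\end{proof}

The norm $\|\cdot\|_\alpha$ describes how far a bounded reweighting can move the mean of $\alpha$, as in zonoid trimming (Koshevoy and Mosler, 1997). We need the following form of this fact (see Appendix A.1).

\begin{lemma}\label{tilt}
For each finitely supported probability measure $\alpha$ on $Q$, there are a norm $[\,\cdot\,]_\alpha$ on $\R^d$ and an affine map $v\mapsto\alpha^v$ into the signed measures of mass one such that
\begin{itemize}
\item[(a)] $|\theta\cdot v|\le\|\theta\|_\alpha[v]_\alpha$;
\item[(b)] if a finite measure $\tau$ satisfies $\int|\theta\cdot v|\,\tau(dv)\le b\|\theta\|_\alpha$ for all $\theta$, then $\int[v]_\alpha\,\tau(dv)\le db$;
\item[(c)] if $x,x'\in Q$ and $[x'-x]_\alpha\le1/4$, then
\[
\tfrac12\alpha\le\alpha^{x'-x}\le\tfrac32\alpha,\qquad e(\alpha^{x'-x},x')\le C\{e(\alpha,x)+\eps\}.
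\]
\end{itemize}
\end{lemma}

For a symmetric matrix $W$, let $\Delta_Wf(y)=\sum_{y'}W(y,y')\{f(y)-f(y')\}$. Inequalities between matrices are entrywise.

\begin{lemma}\label{stage}
There are disjoint blocks $B_j\subset\X$ with union $B$, probability measures $A_x$ on $\X$ for $x\in B$, and a symmetric matrix $W$ such that
\begin{itemize}
\item[(a)] $\nu(B)\ge1/64$ and $\nu(B_j)\ge c\,\eps^{d/2}$ for every $j$;
\item[(b)] on each block, $A_x$ is affine in $x$ and $A_x\le3A_{x'}$ for all $x,x'$;
\item[(c)] $e(A_x,x)\le C\eps$ for $x\in B$, and $\sum_{x\in B}\nu(x)A_x(y)\ge\nu(y)/16$ for $y\in B$;
\item[(d)] $W\ge\sum_{x\in B}\nu(x)A_x\otimes A_x$, and $|\Delta_Wf(y)|\le C\eps\,\nu(y)$ for all $y\in\X$ and $f\in\Hs^2(1)$.
\end{itemize}
If $\eps=1$, one may take the single block $\X$, with $A_x=\nu$ and $W=\nu\otimes\nu$.
\end{lemma}

\begin{proof}
The last statement is immediate. For general $\eps$, take $G$ and $\Pi$ from Lemma \ref{level}.

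\emph{Centres.} Say that $x'$ serves $x$ if $[x'-x]_{G_x}\le\beta$. By Lemmas \ref{level}(c) and \ref{tilt}(b),
\[
\sum_{x'}\Pi(x,x')[x'-x]_{G_x}\le2d\eta=\beta/8 .
\]
So the serving pairs have mass at least $1/4-1/8$ under $\nu(x)\Pi(x,x')$. Hence there is a set $F$ with $\nu(F)\ge1/16$ such that, for $x\in F$, the points serving $x$ have $\Pi(x,\cdot)$-mass at least $1/16$. Their $\nu$-mass is then at least $1/(128J_0)$.

As long as the unassigned part of $F$ has mass at least $1/32$, averaging over $x'\sim\nu$ shows that some point $c_j$ serves a subset $D_j$ of it with $\nu(D_j)\ge1/(4096J_0)$. Assign this subset and repeat. We end with disjoint sets $D_j$ of total mass at least $1/32$.

\emph{Blocks.} For $x\in D_j$, put $\alpha_x=(G_x)^{c_j-x}$. Write $\mathrm{av}_j$ for the average over $x\sim\nu(\cdot|D_j)$, and put $\rho_j=\mathrm{av}_j\,\alpha_x$. By Lemma \ref{tilt}(c) and convexity,
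\begin{equation}\label{centre}
\tfrac12G_x\le\alpha_x\le\tfrac32G_x,\qquad e(\alpha_x,c_j)\le C\eps,\qquad e(\rho_j,c_j)\le C\eps .
\end{equation}
Any integrable real random variable satisfies $\E|\xi-\E\xi|\le2\E|\xi-a|$ for every constant $a$. Together with $\alpha_x\ge G_x/2$ and Lemma \ref{tilt}(a), this gives
\[
\|\theta\|_{\rho_j}\ge\frac14\,\mathrm{av}_j\|\theta\|_{G_x}\ge\frac1{4\beta}\,\mathrm{av}_j|\theta\cdot(x-c_j)|.
\]
So $\mathrm{av}_j[x-c_j]_{\rho_j}\le4d\beta=1/8$ by Lemma \ref{tilt}(b). Define
\[
B_j=\{x\in D_j:[x-c_j]_{\rho_j}\le1/4\},\qquad A_x=(\rho_j)^{x-c_j}\quad(x\in B_j).
\]
Then $\nu(B_j)\ge\nu(D_j)/2$, which proves (a). Lemma \ref{tilt}(c) gives $\rho_j/2\le A_x\le3\rho_j/2$, and it proves (b) and the first part of (c). For $y\in B_j$ we have $\alpha_y(y)\ge1/4$, so $\rho_j(y)\ge\nu(y)/\{4\nu(D_j)\}$. Thus $\sum_{x\in B_j}\nu(x)A_x(y)\ge\nu(B_j)\rho_j(y)/2\ge\nu(y)/16$.

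\emph{The matrix.} Define $W$ by
\[
\tfrac49W=\sum_j\nu(D_j)\,\rho_j\otimes\rho_j+\Big\{\tfrac94\sum_{x\in\X}\nu(x)\,G_x\otimes G_x-\sum_j\sum_{x\in D_j}\nu(x)\,\alpha_x\otimes\alpha_x\Big\}.
\]
The term in braces is non-negative by \eqref{centre}, and $A_x\le3\rho_j/2$. This proves the first part of (d).

For a probability vector $\alpha$, we have $\Delta_{\alpha\otimes\alpha}f(y)=\alpha(y)\{f(y)-\alpha f\}$. Using the reversibility of $G$, we get
\[
\tfrac49\Delta_Wf(y)=\sum_j\sum_{x\in D_j}\nu(x)\alpha_x(y)\,(\alpha_xf-\rho_jf)+\tfrac94\,\nu(y)\,(f-G^2f)(y).
\]
By \eqref{test} and \eqref{centre}, both $\alpha_xf$ and $\rho_jf$ are within $C\eps$ of $f(c_j)$. Also $\sum_j\sum_{x\in D_j}\nu(x)\alpha_x(y)\le3\nu(y)/2$, and $|f-G^2f|\le2\max|f-Gf|\le C\eps$. This completes the proof of (d).
\end{proof}

We now join the stages. Put $r_K(x)=\max_k\phi_k(x)/w_k$, so that $K(x,y)\le r_K(x)$.

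\begin{proposition}\label{general}
Let $\mu$ be a Borel probability measure on $Q$, and let $\eps:(0,1]\to(0,1]$ be non-increasing. There are a kernel \eqref{est} and Borel sets $E_0\supset\cdots\supset E_T\supset E_{T+1}=\emptyset$ with the following properties, where $a_t=\mu(E_t)>0$ and $\eps_t=\eps(a_t)$ for $t\le T$.
\begin{itemize}
\item[(a)] $a_0=1$, and for $t<T$ we have $a_{t+1}\le\frac{63}{64}a_t$ and $\eps_t<1$.
\item[(b)] The number of cells is at most $C\sum_t\eps_t^{-d/2}$.
\item[(c)] $\|e_K\|_p\le C\|e_0\|_p$ for $1\le p<\infty$, where $e_0=\sum_t\eps_t1_{E_t}$.
\item[(d)] $r_K\le C\eps_t^{-d/2}/a_t$ on $E_t\setminus E_{t+1}$. If $\eps_T=1$, all cells are constant on $E_T$.
\end{itemize}
\end{proposition}

The kernel will come from a penalized least squares smoother. It is non-negative for the same reason that a finite element scheme satisfies a discrete maximum principle (Ciarlet and Raviart, 1973).

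\begin{proof}
Suppose first that $\mu$ has finite support $E_0$.

\emph{Stages.} Apply Lemma \ref{stage} to $\mu(\cdot|E_t)$ and $\eps_t$, using the single block if $\eps_t=1$. Remove the blocks from $E_t$ to get $E_{t+1}$. The process ends, and (a) holds. The blocks of all stages partition $E_0$, and their number $J$ is at most $C\sum_t\eps_t^{-d/2}$.

Let $A$ be the Markov matrix with rows $A_x$, and let $W=\sum_ta_tW_t$, where $W_t$ is the matrix of stage $t$ extended by zero. Put
\[
D=\mathrm{diag}(\mu),\qquad M=A^{\top}DA,\qquad \kappa=A^{\top}\mu=M1 .
\]
For $f\in\Hs^2(1)$, Lemma \ref{stage} gives
\begin{equation}\label{four}
W\ge M,\qquad \kappa\ge\mu/16,\qquad |Af-f|\le Ce_0,\qquad |\Delta_Wf|\le CDe_0 .
\end{equation}

\emph{Positivity.} The symmetric matrix $H=M+\Delta_W$ has non-positive off-diagonal entries and positive row sums $H1=\kappa$. It is therefore strictly diagonally dominant and positive definite. For $h$ larger than its greatest eigenvalue, $R=I-H/h$ has non-negative entries and eigenvalues in $(0,1)$. The binomial series of $(I-R)^{-1/2}$ has positive coefficients, so $H^{-1/2}\ge0$ and $H^{-1}\ge0$.

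Let $\psi_i\ge0$ be the non-zero columns of $AH^{-1/2}$. Define
\[
P=AH^{-1}A^{\top}D,\qquad\text{that is,}\qquad Pf=\sum_i\psi_i\int\psi_if\,d\mu .
\]
Then $P1=AH^{-1}\kappa=1$, so $P$ is a $\mu$-reversible Markov matrix.

\emph{Accuracy.} Since $PA=AH^{-1}M=A-AH^{-1}\Delta_W$, we have
\[
Pf-f=(Af-f)+P(f-Af)-AH^{-1}\Delta_Wf .
\]
Put $U=AH^{-1}D\ge0$. By \eqref{test} and \eqref{four},
\[
e(P_x,x)\le C\,(e_0+Pe_0+Ue_0)(x).
\]
The matrix $P$ is a contraction on $L^p(\mu)$. Moreover,
\[
U1=AH^{-1}\mu\le16\,AH^{-1}\kappa=16,\qquad \mu^{\top}U=\kappa^{\top}H^{-1}D=\mu^{\top}.
\]
By H\"older's inequality, $U$ has norm at most $16$ on $L^p(\mu)$. So $P$ satisfies the bound in (c).

\emph{Number of cells.} Each $\psi_i$ is affine on every block, so it lies in a space $\mathcal V$ of dimension at most $(d+1)J$. Associate with $\psi_i$ the vector
\[
\Big(\psi_i\int\psi_ig\,d\mu\Big)_{g\in\{1,\,y_1,\ldots,y_d,\,|y|^2\}}\in\mathcal V^{d+2}.
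\]
By Carath\'eodory's theorem for cones, the sum of these vectors is a combination of them with coefficients $\lambda_i\ge0$, of which at most $(d+2)(d+1)J$ are positive. For these indices put $\phi_i=\lambda_i\psi_i\int\psi_i\,d\mu$.

The component $g=1$ shows that $\sum_i\phi_i=1$. The resulting kernel is $K=\sum_i\lambda_i\,\psi_i\otimes\psi_i$. It acts as $P$ does on $1$, $y$ and $|y|^2$, so $e_K(x)=e(P_x,x)$. This proves (b) and (c).

By Lemma \ref{stage}(b) and $H^{-1/2}\ge0$, we have $\phi_i(x)\le3\phi_i(x')$ for $x,x'$ in a block $B_j$. Hence $r_K\le3/\mu(B_j)$ on $B_j$. If $\eps_T=1$, then $A_x$ is constant on $E_T$, and so are the cells. This proves (d).

\emph{General measures.} Partition $Q$ into finitely many cubes of diameter at most $\eps(1)$, and let $\iota$ send each point to the centre of its cube. Construct a kernel $K'$ for the image of $\mu$ under $\iota$, and pull back its cells and the sets $E_t$. Almost everywhere, the resulting kernel has $e_K(x)\le2e_{K'}(\iota x)+C\eps(1)$. Since $\eps(1)\le e_0$ on $E_0$, all four properties persist.
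\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $0<b\le1$, apply Proposition \ref{general} with
\[
\eps(a)=\min\{1,\;b\,(1-\log a)^{4/d}\}.
\]
By (a), $1-\log a_t\ge1+t/64$. The number of cells is therefore at most
\[
C\Big\{1+b^{-d/2}\sum_{t\ge0}(1+t/64)^{-2}\Big\}\le C_1b^{-d/2}.
\]
Also,
\[
\|e_0\|_p\le b\sum_ta_t^{1/p}(1-\log a_t)^{4/d}\le C_{d,p}\,b\sum_ta_t^{1/(2p)}\le C'_{d,p}\,b .
\]
If $N\ge C_1$, take $b=(C_1/N)^{2/d}$. Otherwise use a single cell.
\end{proof}

\section{Minimax study}\label{s4}

We now compare soft histograms with all estimators, including signed and nonlinear ones. Let
\[
\mathcal R_p(\tilde f,\mu)=\sup_f\E_f\|\tilde f-f\|_p^p,\qquad p_*=2+\frac ds,
\]
where the supremum is over the $\mu$-densities in $\Hs^s(L)$.

\begin{theorem}\label{lp}
Let $1\le s\le2$, $L\ge2$ and $n\ge4$.
\begin{itemize}
\item[(a)] For every Borel probability measure $\mu$ on $Q$, there is a soft histogram with at most $Cn^{d/(d+2s)}$ cells such that, for all $1\le p<\infty$,
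\[
\mathcal R_p(\hat f,\mu)\le C_{d,s,p,L}\times
\begin{cases}
n^{-sp/(d+2s)}&\text{if }p<p_*,\\
n^{-1}\log n&\text{if }p=p_*,\\
n^{-1}&\text{if }p>p_*.
\end{cases}
\]
\item[(b)] Let $\mu$ be uniform on a Borel set $S\subset Q$ of positive volume. For all large $n$, every estimator has $\mathcal R_p(\tilde f,\mu)\ge c_{d,s,p,S}\,n^{-sp/(d+2s)}$.
\item[(c)] For each $n$ there is a set $S$ as in (b) on which every estimator has $\mathcal R_p(\tilde f,\mu)\ge c_p/n$.
\end{itemize}
\end{theorem}

The proofs are in Appendices A.2 and A.3. For $p<p_*$, which includes the MISE, soft histograms are thus rate optimal on each support of positive volume in $Q$. For $p>p_*$, no estimator improves on their rate uniformly over supports.

The next statement shows that three natural strengthenings of Theorem \ref{main} are false (see Appendix A.4).

\begin{proposition}\label{limits}
For each $N$, the following bounds hold for all kernels \eqref{est} with at most $N$ cells.
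\begin{itemize}
\item[(a)] If $\mu$ has Lebesgue density at most $\Lambda$, then $\|e_K\|_1\ge c(\Lambda N)^{-2/d}$.
\item[(b)] For a suitable $\mu$ on $[0,1]$, depending on $N$, we have $\|e_K\|_\infty\ge1/(8N)$.
\item[(c)] For the uniform measure on a suitable curve of length $\sqrt2$ in $[0,1]^3$, depending on $N$, we have $\|e_K\|_1\ge(101N)^{-4/3}$.
\end{itemize}
\end{proposition}

So the exponent $2/d$ cannot be raised, and $p=\infty$ cannot be included. Nor can $d$ be replaced by the dimension of the support in a bound that is uniform over measures.

\section{Application}\label{s5}

Unbounded supports can be treated one cube at a time. Let $Q_m=m+[0,1)^d$ for $m\in\mathbb Z^d$, and let $\lambda$ be a Borel measure with $\lambda(Q_m)\le1$ for all $m$. Examples are Lebesgue measure on any Borel set, and its product with counting measure on the integers for mixed data.

\begin{theorem}\label{unb}
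For $1\le s\le2$ and $n\ge1$, there is a soft histogram relative to $\lambda$, with at most $N=\lceil n^{d/(d+2s)}\rceil$ cells in each $Q_m$, having the following property. Suppose that the $\lambda$-density $f$ agrees almost everywhere on each $Q_m$ with the translate of a function in $\Hs^s(L_m)$, and that $\sum_mL_m\le L$. Then
\[
\E\int(\hat f-f)^2\,d\lambda\le C(L^2+L)\,n^{-2s/(d+2s)}.
\]
\end{theorem}

\begin{proof}
On each cube of positive measure, take the cells given by Theorem \ref{main} for $\lambda(\cdot|Q_m)$. Extend them by zero, and use \eqref{est} with $w_k=\int\phi_k\,d\lambda$. As in \eqref{isb}, the cube contributes at most $C\lambda(Q_m)L_m^2N^{-2s/d}$ to the integrated squared bias. Inequality \eqref{hs} does not depend on the normalization of the measure, so the cube contributes at most $L_mN/n$ to the integrated variance. Now sum over $m$.
\end{proof}

Consider the half-plane $\R\times[0,\infty)$. The four simulation targets of Bandyopadhyay and Modak (2018) are products of smooth functions which, with their first two derivatives, are $O\{(1+x^2)^{-1}\}$. They satisfy the assumption with $s=2$. Theorem \ref{unb} gives the rate $n^{-2/3}$ of that paper as a finite-sample bound, for an estimate which integrates to one.

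In astronomy, a survey may record an object only if it falls in a known selection region $S$, determined for example by flux limits and masks. If the population density $f_0$ satisfies the assumption with constant $L$, then the recorded density satisfies it on $S$ with constant $L/\int_Sf_0$. The risk bound therefore depends on $S$ only through the probability of selection, however irregular its shape.

\section{Discussion}\label{s6}

We have constructed, for every measure on a cube, a symmetric Markov kernel of finite rank whose order of approximation is the best that holds uniformly over measures.

Theorem \ref{main} is also a statement about quantization. Draw $X\sim\mu$, choose cell $k$ with probability $\phi_k(X)$, and let $\hat X$ be the mean of $\phi_k\mu/w_k$. Then $\E[X|\hat X]=\hat X$, as for an optimal Voronoi quantizer, and $\E|X-\hat X|^2=O(N^{-2/d})$. At the same time, $\E[\hat X|X]-X$ is $O(N^{-2/d})$ in every $L^p$ with $p<\infty$. So the defining identity of dual quantization (Pag\`es and Wilbertz, 2012) also holds to second order.

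The results have limitations. The reference measure must be known, smoothness is that of an extension of $f$ to the surrounding cubes, and the number of cells depends on $s$. The constants from the proof are large, and we make no claim about performance in small samples. An efficient implementation, a data-driven choice of $N$, and the necessity of the logarithm at $p=p_*$ remain open.

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{tilt}}

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose dual basis also consists of unit vectors. So there are $\theta_i$ and $v_i$ in $\R^d$ with $\theta_i\cdot v_j=\delta_{ij}$, $\|\theta_i\|_\alpha=1$, and $|\theta\cdot v_i|\le\|\theta\|_\alpha$ for all $\theta$. Put $[v]_\alpha=\sum_i|\theta_i\cdot v|$. Part (a) follows from $v=\sum_i(\theta_i\cdot v)v_i$, and (b) follows by summing over $\theta=\theta_1,\ldots,\theta_d$.

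The compact convex set
\[
\Big\{\int(y-\bar\alpha)g(y)\,\alpha(dy)+b:\ |g|\le1,\ |b|\le\eps\Big\}
\]
has support function $\|\cdot\|_\alpha$. It therefore contains each $v_i$, with some $g_i$ and $b_i$. Define
\[
\alpha^v=\Big\{1+\sum_i(\theta_i\cdot v)(g_i-\alpha g_i)\Big\}\alpha .
\]
Let $v=x'-x$ with $[v]_\alpha\le1/4$. The factor in braces lies in $[1/2,3/2]$. The mean of $\alpha^v$ is $\bar\alpha+v-\sum_i(\theta_i\cdot v)b_i$, which is within $|\bar\alpha-x|+\eps$ of $x'$. Part (a) with $\theta=v$ gives $|v|\le e(\alpha,x)^{1/2}+\eps$. Finally,
\[
\int|y-x'|^2\,\alpha^v(dy)\le3\int|y-x|^2\,\alpha(dy)+3|v|^2,
\]
which completes the proof of (c).

\subsection*{A.2\quad Proof of Theorem \ref{lp}(a)}

Apply Proposition \ref{general} with $\eps(a)=\min\{1,(na)^{-2/(d+2s)}\}$. The number of cells is at most
\[
C\Big\{1+\sum_t(na_t)^{d/(d+2s)}\Big\}\le Cn^{d/(d+2s)}.
\]
From here on, constants may also depend on $s$, $p$ and $L$. By Jensen's inequality, we may assume $p\ge2$.

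The $\eps_t$ grow at least geometrically until they reach one. So $e_0\le C\eps_t$ on $E_t\setminus E_{t+1}$. Since $sp/2\ge1$, \eqref{bias} and Proposition \ref{general}(c) give
\begin{equation}\label{pb}
\|\E\hat f-f\|_p^p\le C\sum_ta_t\eps_t^{sp/2}.
\end{equation}
When $\eps_t<1$, we have $\eps_t^{-d/2}/a_t=n\eps_t^s$, and therefore
\begin{equation}\label{ratio}
r_K\le Cn\,\eps_t^s\qquad\text{on }E_t\setminus E_{t+1}.
\end{equation}

If $\eps_T=1$, a small modification extends \eqref{ratio} to $t=T$. Let $u_k$ be the constant value of $\phi_k$ on $E_T$, and put $\phi'_k=(1-1/n)\phi_k+u_k/n$, with weights $w'_k$ and kernel $K'$. Then $r_{K'}\le\max(r_K,1)=r_K$. On $E_T$ we have $\phi'_k=u_k\le nw'_k$, so $r_{K'}\le n$ there.

To bound the change in the bias, let $v_k=\max(w_k,w'_k)$, so that $\sum_kv_k\le1+1/n$. Both $K$ and $K'$ are at least $(1-1/n)^2\sum_k\phi_k\otimes\phi_k/v_k$. By the Cauchy--Schwarz inequality, the integral of this function is
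\[
(1-1/n)^2\sum_k\frac{w_k^2}{v_k}\ge\frac{(1-1/n)^2}{1+1/n}\ge1-\frac3n .
\]
Hence $\iint|K-K'|\,d\mu\,d\mu\le6/n$. Since $\int|K-K'|(x,y)\,\mu(dy)\le2$, passing to $K'$ adds at most $C/n$ to the right side of \eqref{pb}. We use $K'$ in this case and keep the notation $K$.

For $p\ge2$ and independent centred copies $\xi_i$ of $\xi$, the inequality of Rosenthal (1970) is $\E|\sum_{i\le n}\xi_i|^p\le C_p\{(n\E\xi^2)^{p/2}+n\E|\xi|^p\}$. The variable $K(x,X_i)$ lies in $[0,r_K(x)]$ and has mean at most $L$. So, by \eqref{ratio},
\[
\E|\hat f(x)-\E\hat f(x)|^p\le C\Big\{\Big(\frac{r_K(x)}n\Big)^{p/2}+\Big(\frac{r_K(x)}n\Big)^{p-1}\Big\}\le C\eps_t^{sp/2}
\]
on $E_t\setminus E_{t+1}$. Altogether,
\[
\mathcal R_p(\hat f,\mu)\le\frac Cn\Big[1+\sum_t\min\{na_t,\,(na_t)^{1-p/p_*}\}\Big].
\]
The numbers $na_t$ decrease at least geometrically from $n$. The bracket is thus $O(n^{1-p/p_*})$, $O(\log n)$ or $O(1)$ according as $p<p_*$, $p=p_*$ or $p>p_*$.

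\subsection*{A.3\quad Proof of Theorem \ref{lp}(b) and (c)}

We use Assouad's lemma (see Tsybakov, 2009, Chapter 2) in the following form. Let $f_\omega=1+\sum_j\omega_jg_j$, $\omega_j\in\{0,1\}$, be $\mu$-densities, where the $g_j$ have disjoint supports. Suppose that changing one $\omega_j$ gives a $\chi^2$ divergence of at most $1/n$. Then every estimator has
\[
\max_\omega\E_\omega\|\tilde f-f_\omega\|_p^p\ge c_p\sum_j\|g_j\|_p^p .
\]

(b) Fix two smooth, non-negative, non-zero bumps which are translates of each other and have disjoint supports in $(0,1)^d$. Let $g_j^\pm$ be their copies, of the same height, in the $j$th dyadic cube of side $h$. By the Lebesgue density theorem, for small $h$ there are at least $|S|h^{-d}/2$ cubes in which $S$ carries at least half of the integral of each bump.

For these cubes put $g_j=c\,h^s(g_j^+-\tau_jg_j^-)$, where $\tau_j\in[1/2,2]$ makes $\int g_j\,d\mu=0$. For small $c$, all $f_\omega$ belong to $\Hs^s(2)$ and exceed $1/2$. With constants depending on $S$, the quantity $\|g_j\|_p^p$ has exact order $h^{sp+d}$, and the divergences are $O(h^{2s+d})$. Taking $h$ of order $n^{-1/(d+2s)}$, with a small enough constant, gives a lower bound of order $h^{sp}$.

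(c) Let $S$ be the union of the slabs $\{x_1\le1/2\}$ and $\{x_1\ge1-1/(2n-2)\}$ in $Q$. The second has $\mu$-mass $1/n$. Fix a smooth function $g$ of $x_1$ which vanishes for $x_1\le1/2$ and equals one for $x_1\ge3/4$. Use the single perturbation $g_1=c(g-1/n)$, with $c$ small. The divergences are at most $2c^2/n$, and $\|g_1\|_p^p\ge(c/2)^p/n$.

\subsection*{A.4\quad Proof of Proposition \ref{limits}}

Suppose that, for all $x$ in a set of measure at least $1/2$, the law $K(x,\cdot)\mu$ gives mass at least $1/2$ to some set of $\mu$-measure at most $b$. Then the Cauchy--Schwarz inequality and \eqref{hs} give
\begin{equation}\label{count}
N\ge1/(8b).
\end{equation}

(a) Let $\eps=\|e_K\|_1$. We have $e_K\le2\eps$ on a set of measure at least $1/2$. For $x$ in this set, the ball of radius $2\sqrt\eps$ about $x$ carries at least half of $K(x,\cdot)\mu$. Apply \eqref{count} with $b=C\Lambda\eps^{d/2}$.

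(b) Give the points $j/(2N)$, $1\le j\le2N$, masses proportional to $R^{-j}$. The Markov matrix $P(x,y)=K(x,y)\mu(y)$ has trace $\sum_kw_k^{-1}\int\phi_k^2\,d\mu\le N$. So $P(x,x)\le1/2$ for some $x$. By reversibility $P(x,y)\le\mu(y)/\mu(x)$, and the probability of a move to the right is at most $\delta=1/(R-1)$. The mean displacement to the left is thus at least $(1/2-\delta)/(2N)-\delta$. This exceeds $1/(8N)$ for large $R$.

(c) Put $r=(101N)^{-2/3}$, and let $\mu$ be the image of the uniform law on $[0,1]$ under
\[
t\mapsto\big(t,\ \tfrac12+r\cos(t/r),\ \tfrac12+r\sin(t/r)\big).
\]
Suppose that $\|e_K\|_1\le r^2$. Then $e_K\le2r^2$ on a set of measure at least $1/2$. Take a point $x$ of this set, with parameter $t_0$. Under $K(x,\cdot)\mu$, the non-negative variables $(t-t_0)^2$ and $r[1-\cos\{(t-t_0)/r\}]$ both have mean at most $2r^2$, because the second is the inward radial component of $y-x$.

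With probability at least $1/2$, both are at most $8r^2$. On that event $|t-t_0|<\pi r$. The inequality $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$ then gives $|t-t_0|\le2\pi r^{3/2}$. Now \eqref{count} yields $N\ge1/(32\pi r^{3/2})=101N/(32\pi)>N$, a contradiction.

\begin{thebibliography}{99}\small
\bibitem{bm} Bandyopadhyay, U. and Modak, S. (2018). Bivariate density estimation using normal-gamma kernel with application to astronomy. arXiv:1801.08300.
\bibitem{bj} Berdysheva, E. E. and Jetter, K. (2010). Multivariate Bernstein--Durrmeyer operators with arbitrary weight functions. \emph{J. Approx. Theory} 162.
\bibitem{bl} Berdysheva, E. E. and Li, B.-Z. (2014). On $L^p$-convergence of Bernstein--Durrmeyer operators with respect to arbitrary measure. \emph{Publ. Inst. Math.} 96(110), 23--29.
\bibitem{bk1} Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. \emph{J. Statist. Plann. Inference} 141.
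\bibitem{bk2} Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
\bibitem{bko} Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. \emph{Bernoulli} 31.
\bibitem{bgk} Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. \emph{Ann. Statist.} 38.
\bibitem{ckp} Capdeville, B., Kim, Y.-H. and Pal, S. (2026). Mirror Langevin diffusions: convergence rates and Markov chain approximations. arXiv:2607.22892.
\bibitem{cpt} Carlier, G., Pegon, P. and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62.
\bibitem{c1} Chen, S. X. (1999). Beta kernel estimators for density functions. \emph{Comput. Statist. Data Anal.} 31.
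\bibitem{c2} Chen, S. X. (2000). Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.} 52.
\bibitem{cr} Ciarlet, P. G. and Raviart, P.-A. (1973). Maximum principle and uniform convergence for the finite element method. \emph{Comput. Methods Appl. Mech. Engrg.} 2.
\bibitem{ci} Ciesielski, Z. (1988). Nonparametric polynomial density estimation. \emph{Probab. Math. Statist.} 9.
\bibitem{dkps} Deb, N., Kim, Y.-H., Pal, S. and Schiebinger, G. (2023). Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. arXiv:2307.16421.
\bibitem{dyl} Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7.
\bibitem{du} Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10.
\bibitem{ghu} Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2003). Correction of density estimators that are not densities. \emph{Scand. J. Statist.} 30.
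\bibitem{ks} Kokonendji, C. C. and Som\'e, S. M. (2018). On multivariate associated kernels to estimate general density functions. \emph{J. Korean Statist. Soc.} 47.
\bibitem{km} Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25.
\bibitem{ma} Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11.
\bibitem{mi} Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29.
\bibitem{ou} Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.
\bibitem{pw} Pag\`es, G. and Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM J. Numer. Anal.} 50.
\bibitem{ro} Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} 8.
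\bibitem{ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\end{document}
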